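# When Is a New Initialization as Good as New Data? Disagreement under High Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2022) observed that two networks trained on the same data in the same order, from different initializations, disagree almost as often as networks that share nothing. We identify a mechanism for this in SGD with learning rate $\eta$ and momentum $\beta$, in the limit $\beta\to1$ with $\eta/(1-\beta)$ fixed. We consider coercive $C^2$ losses, arbitrarily weak added gradient noise that both runs share, and initial weights and velocities with a joint density. At most stopping times of order $1/(1-\beta)$, and up to the probability of divergence, sharing the entire data stream has no effect on the joint law of two runs if and only if a spectral non-resonance condition holds. If the seed also perturbs the learning rate by an arbitrarily small continuous amount, no spectral condition is needed: the conclusion holds for all superlinear losses, for almost every choice of sampling weights and noise bias. In these regimes, absent divergence, the Generalization Disagreement Equality holds for runs that share their data exactly when it holds for independent runs. Near a generic minimum of a smooth loss, we prove the same independence with no added noise and no learning-rate perturbation, when $\eta\to0$ and $1-\beta=\eta^\chi$ with $3/4<\chi<1$.

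## 1 Introduction

Train a ResNet18 twice with momentum SGD on 10,000 CIFAR-10 images, and compare the two sets of test predictions. Jiang et al. (2022, Table 1) report a disagreement rate of 0.348 when the runs have separate data and separate initializations. The rate is 0.302 when they differ only in the order of the data, and 0.307 when they differ only in initialization. All three numbers are near the test error of about 0.336, a coincidence they call the Generalization Disagreement Equality (GDE).

The first number confirms an observation of Nakkiran and Bansal (2020). The other two make disagreement useful, since they require no second labeled dataset. The last is the hardest to understand. The two runs receive the same minibatch at every step, and in standard convex analyses such common noise pulls trajectories together. Why should the runs behave as if they had seen different data? Jiang et al. consider a natural explanation in their Appendix B.6, find that it fails in exactly this case, and leave the question open.

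We answer it in the limit of high momentum. A step of momentum SGD is invertible and almost preserves volume, so the randomness of the initialization is stirred for a long time before it is lost. We determine exactly when this stirring makes one stream of minibatches act on two runs like two independent streams. Our contributions are the following.

1. **An exact criterion.** For coercive $C^2$ losses with weak shared gradient noise, the ensemble over initializations on one fixed stream approaches the ensemble over all randomness if and only if the loss is *non-resonant* (Theorem 4.1). This holds on average over the stopping time and up to the probability of divergence. The initial density may live on an arbitrarily small ball.
2. **A result for every smooth architecture.** If the seed also perturbs the learning rate slightly, the conclusion holds for all superlinear $C^2$ losses, for almost all sampling weights and noise biases (Theorem 4.2). No convexity, ergodicity or width assumption is used.
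3. **Equivalence of two forms of the GDE.** In both cases, if training does not diverge, the gap between disagreement and test error is asymptotically the same for shared and for independent data, on every test distribution (Corollary 4.3). We do not prove that this gap is zero.
4. **Unmodified SGD.** Near a generic minimum, independence holds without either perturbation when $1-\beta=\eta^\chi$ and $3/4<\chi<1$ (Theorem 5.1).

## 2 Related Works

**Disagreement and generalization.** Jiang et al. (2022) prove that a calibrated ensemble satisfies the GDE. Their theorem treats each source of stochasticity separately. Lee et al. (2023) compute disagreement in random features regression, where sharing the sample and sharing the weights give different formulas. Eaton et al. (2026) bound the disagreement of independently trained models from above. We compare the ensembles produced by different sources in a general nonlinear model.

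**Instability of training.** Bhojanapalli et al. (2021) measure how much disagreement each source causes. Summers and Dinneen (2021) found that changing one bit of the initialization produces about as much variability as any other source, and Jordan (2024) reports similar sensitivity. Our theorems give a rigorous version of this effect in a limiting regime. The reversibility of momentum SGD was exploited by Maclaurin et al. (2015).

**Chaos from common noise.** Noise combined with amplitude-dependent frequencies can produce a positive Lyapunov exponent (Baxendale and Goukasian, 2002; Lin and Young, 2008; Chemnitz and Engel, 2023). Bedrossian et al. (2022) prove positivity for a class of weakly damped systems. A positive exponent says that nearby runs separate. It does not determine their joint law, which is what disagreement depends on.

**Averaging.** Classical averaging (Freidlin and Wentzell, 2012) needs a description of the invariant sets of the fast motion, which is unavailable for a neural loss. We instead borrow the use of Sobolev first integrals and eigenfunctions from Berestycki et al. (2005) and Constantin et al. (2008), who study a single diffusing particle. Two runs with common noise form a degenerate system, and Lemma A.3 recovers the missing regularity. Galeati (2020) obtains deterministic limits of random transport by sending the noise to ever finer spatial scales. Our noise fields stay fixed.

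## 3 Shared Data Can Only Lower Disagreement

**Notations.** Let $h_\theta:\mathcal X\to[K]$ be a classifier with weights $\theta\in\mathbb R^p$, measurable in $(\theta,x)$. There are $n$ examples, with $C^2$ losses $\ell_1,\dots,\ell_n$ that include any regularizer. At step $k$ we draw a minibatch $i_{k,1},\dots,i_{k,b}$ independently from a distribution $\pi$ of full support, and form

$$g_k(\theta)=\frac1b\sum_{j=1}^b\nabla\ell_{i_{k,j}}(\theta)+c+\delta U_k .$$

Here the $U_k$ are independent and uniform on $[-1,1]^p$. The term $c+\delta U_k$ can be read as rounding noise. Until Section 5, $\delta>0$ is fixed but arbitrarily small, and $c=0$ is allowed unless stated otherwise. The *stream* $\xi$ consists of all minibatches and all $U_k$.

The objective is $L(\theta)=\sum_i\pi_i\ell_i(\theta)+c\cdot\theta$. We assume it is coercive, meaning $L(\theta)\to\infty$ as $|\theta|\to\infty$. The noise $\zeta_k=g_k-\nabla L$ has mean zero and is the gradient of a random element of

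$$\mathcal G=\operatorname{span}\{\ell_i-\ell_j,\ \theta_1,\dots,\theta_p\}.$$

**Main setup.** The state $z_k=(\theta_k,v_k)$ follows

$$v_{k+1}=\beta v_k-\sqrt\eta\,g_k(\theta_k),\qquad \theta_{k+1}=\theta_k+\sqrt\eta\,v_{k+1}.$$

This is the usual update $\theta_{k+1}=\theta_k-\eta g_k(\theta_k)+\beta(\theta_k-\theta_{k-1})$. We fix $\kappa>0$ and take

$$\sqrt\eta=as,\qquad 1-\beta=\kappa s^2,\qquad s\to0,$$

so the effective learning rate $\eta/(1-\beta)$ stays constant.

The *seed* consists of $z_0$, drawn from a density $\rho$ on $\mathbb R^{2p}$, and an independent multiplier $a$. We take $a=1$ except in Section 4.1. The seed is independent of $\xi$, and its law does not depend on $s$.

For a horizon $T>0$, put $N=\lceil T/s^2\rceil$ and define the probability of divergence

$$\mathtt{Div}(T)=\lim_{R\to\infty}\limsup_{s\to0}\ \mathbb P\Big(\max_{k<N}|z_k|>R\Big).$$

It is zero whenever $\mathbb E|\zeta_k(\theta)|^2\le C(1+L(\theta)-\min L)$, as shown in Appendix A.1. This covers two-layer networks of any width with a Lipschitz $C^2$ activation, cross-entropy and weight decay. It covers any depth if the regularizer grows fast enough.

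**Two ensembles.** At step $k$, which we omit from the notation, define

$$\tilde h^\xi_j(x)=\mathbb P(h_{\theta_k}(x)=j\mid\xi),\qquad \tilde h_j(x)=\mathbb P(h_{\theta_k}(x)=j).$$

The first ensemble varies only the seed, and for $a=1$ it corresponds to the `DiffInit` setting of Jiang et al. The second varies everything. If $\pi$ is a distribution on a fixed training set, then $\xi$ plays the role of the data order. If $\pi$ is the population and training makes one pass, then $\xi$ contains the training set itself, and $\tilde h$ is their `AllDiff` ensemble.

For a test pair $(X,Y)\sim\mathscr D$, the expected disagreement and test error on the stream $\xi$ are

$$\mathtt{Dis}^\xi=1-\mathbb E_X\|\tilde h^\xi(X)\|_2^2,\qquad \mathtt{TestErr}^\xi=1-\mathbb E_{X,Y}\,\tilde h^\xi_Y(X).$$

Define $\mathtt{Dis}$ and $\mathtt{TestErr}$ from $\tilde h$ in the same way. Since $\tilde h=\mathbb E_\xi\tilde h^\xi$,

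$$\mathtt{Dis}-\mathbb E_\xi\,\mathtt{Dis}^\xi=\mathbb E_{\xi,X}\|\tilde h^\xi(X)-\tilde h(X)\|_2^2\ \ge0. \tag{1}$$

The disagreement lost by sharing the stream is therefore a variance.

**Definition 3.1.** The **stream effect** on a measurable observable $\phi:\mathbb R^{2p}\to[0,1]$ is

$$\Delta_s(\phi,T)=\frac1N\sum_{k<N}\operatorname{Var}\big(\mathbb E[\phi(z_k)\mid\xi]\big).$$

It equals the average covariance of $\phi$ between two runs with independent seeds and a common stream. Each summand is nonnegative, so a vanishing average means that the covariance vanishes at all but a vanishing fraction of steps.

## 4 Non-resonance Removes the Stream Effect

Without noise and friction, the algorithm approximates the flow $\Phi_t$ of $\dot\theta=v$, $\dot v=-\nabla L(\theta)$. This flow preserves volume and the energy $H=\frac12|v|^2+L(\theta)$. A kick from the loss $G\in\mathcal G$ acts on functions through the operator $B_G=\nabla G(\theta)\cdot\nabla_v$. We write $\langle f,g\rangle=\int f\bar g$.

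**Definition 4.1.** A **mode** of frequency $\lambda\in\mathbb R$ is a nonzero, compactly supported $u\in L^2(\mathbb R^{2p};\mathbb C)$ with $\nabla_vu\in L^2$ and $u\circ\Phi_t=e^{i\lambda t}u$ for all $t$. The loss is **non-resonant** if

$$\langle B_Gu,u'\rangle=0\quad\text{for all modes }u,u'\text{ and all }G\in\mathcal G .$$

A mode is a conserved quantity or an exactly periodic one. A resonance is a way for the noise to move one such quantity into another, coherently over a set of positive volume.

**Theorem 4.1.** *In the setup of Section 3, let $a=1$. The bound*

$$\limsup_{s\to0}\Delta_s(\phi,T)\le2\,\mathtt{Div}(T)\tag{2}$$

*holds for every initial density $\rho$, observable $\phi$ and horizon $T$ if and only if the loss is non-resonant.*

*Proof sketch.* (Details are in Appendices A.1–A.5.) We follow the joint density of two runs, once with a shared stream and once with independent streams. Volume contracts slowly, so both densities stay bounded in $L^2$. Their time averages have weak limits that are invariant under the flow.

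Shared noise gives the limit a derivative only in directions that move both runs together. We view the limit as the kernel of a compact operator and show that this partial regularity forces its singular vectors to be modes. The two limiting equations differ only in a cross term, which non-resonance makes vanish on products of modes. The common equation has a unique solution. Conversely, a resonance creates variance at a positive rate. ∎

**Intuition.** The same push speeds up one oscillator and slows down another if they are in opposite phases. When frequency depends on amplitude, the relative phase of two runs turns many times before friction acts, and the effects of a common push become uncorrelated.

Two convex examples show both outcomes. For $L(\theta)=\theta^2/2$ with additive noise, the difference between two runs is deterministic and decays. Accordingly, the modes $f(H)$ and $f(H)(\theta-iv)$ resonate for a smooth cutoff $f$.

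Now take logistic regression on the inputs $e_1,\dots,e_p$ with weight decay $\lambda_0|\theta|^2/2$. Each coordinate oscillates with a frequency $\omega_j(E_j)$ that is analytic in its energy $E_j$. This frequency exceeds $\sqrt{\lambda_0}$ at the bottom of the well and tends to $\sqrt{\lambda_0}$ at infinity. Hence $\{E:l\cdot\omega(E)=\lambda\}$ is null for every $\lambda$ and nonzero $l\in\mathbb Z^p$. Expanding in the phases shows that every mode is a function of $E$, and so is even in $v$. Since $B_G$ maps even functions to odd ones, this loss is non-resonant. The two runs become independent although the problem is strongly convex.

### 4.1 A more general result: from non-resonant losses to almost all losses

Checking non-resonance for a deep network is difficult. Two small perturbations make the check unnecessary. Slightly different learning rates detune all nonzero frequencies, and generic sampling weights and bias remove all resonances at frequency zero.

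**Theorem 4.2.** *Let $\ell_1,\dots,\ell_n$ be any $C^2$ functions with $\ell_i(\theta)/|\theta|\to\infty$. Let $a$ have any atomless law with compact support in $(0,\infty)$, and let $\delta>0$. Then for Lebesgue-almost every $(\pi,c)$, the bound (2) holds for every $\rho$, $\phi$ and $T$.*

The growth condition holds for every nonnegative loss with weight decay. The seed may be confined to an arbitrarily small neighborhood of one initial state and one learning rate. The proof is in Appendix A.6.

**Corollary 4.3.** *Suppose that the loss is non-resonant and $a=1$, or that Theorem 4.2 applies. Suppose also that $\mathtt{Div}(T)=0$. Stop all runs at a common, independent step $k$, uniform on $\{0,\dots,N-1\}$. Then for every test distribution $\mathscr D$, as $s\to0$,*

$$\mathbb E\|\tilde h^\xi(X)-\tilde h(X)\|_2^2\to0,\qquad \mathbb E|\mathtt{Dis}^\xi-\mathtt{Dis}|\to0,\qquad \mathbb E|\mathtt{TestErr}^\xi-\mathtt{TestErr}|\to0 .$$

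*In particular, $\mathbb E|\mathtt{Dis}^\xi-\mathtt{TestErr}^\xi|\to0$ if and only if $\mathbb E|\mathtt{Dis}-\mathtt{TestErr}|\to0$. Moreover, changing only the seed produces at least as much expected disagreement as changing only the stream, up to $o(1)$.*

*Proof.* Apply (2) to $\phi=\mathbb 1[h_\theta(x)=j]$, sum over $j$, and integrate over $x$ by dominated convergence. This gives the first limit. Disagreement and test error are Lipschitz in the ensemble's probabilities, which gives the other two. Finally, (1) with the seed and the stream exchanged shows that changing only the stream yields expected disagreement at most $\mathtt{Dis}$. ∎

For one-pass training in this regime, the observation of Jiang et al. is therefore equivalent to that of Nakkiran and Bansal. The equivalence also holds under distribution shift.

## 5 Unmodified SGD Near a Generic Minimum

We now remove both perturbations by setting $\delta=0$, $c=0$ and $a=1$. The sampling distribution is arbitrary and may be uniform.

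Let the losses be $C^\infty$ near a local minimum $\theta^*$ of $L$, with Hessian eigenvalues $\omega_1^2,\dots,\omega_p^2>0$, and put $z^*=(\theta^*,0)$. In the Hessian eigenbasis centered at $\theta^*$, the *actions* are $I_j=(\omega_j^2\theta_j^2+v_j^2)/(2\omega_j)$.

Suppose the $\omega_j$ are rationally independent. Birkhoff's theorem (Arnold, 1989, Appendix 7) then gives, for every $m\ge3$, a smooth symplectic change of coordinates near $z^*$, tangent to the identity, after which

$$H-H(z^*)=\omega\cdot I+\tfrac12I^\top MI+P_m(I)+R_m.\tag{3}$$

Here $P_m$ is a polynomial with terms of degree at least three, and the smooth remainder $R_m$ is $O(|z-z^*|^{m+2})$.

Call the minimum **generic** if the $\omega_j$ are rationally independent and $M$ is invertible. The matrix $M$ is determined by the Taylor polynomial of $L$ of degree four. Changing the coefficient of $\theta_i^2\theta_j^2$ changes $M_{ij}=M_{ji}$ at a constant nonzero rate and leaves the other entries fixed. Thus almost every such Taylor polynomial is generic.

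**Theorem 5.1.** *Let $\theta^*$ be a generic minimum. Let $1-\beta=\eta^\chi$ with $3/4<\chi<1$, and put $\varepsilon^2=\eta/(1-\beta)$. Suppose $(z_0-z^*)/\varepsilon$ has a fixed density. Then for every measurable $\phi:\mathbb R^{2p}\to[0,1]$ and $T>0$, with $N=\lceil T/(1-\beta)\rceil$,*

$$\lim_{\eta\to0}\frac1N\sum_{k<N}\operatorname{Var}\Big(\mathbb E\Big[\phi\Big(\frac{z_k-z^*}{\varepsilon}\Big)\,\Big|\,\xi\Big]\Big)=0 .$$

The scale $\varepsilon$ is that of the fluctuations sustained by minibatch noise. The theorem says that these fluctuations become independent across two runs, although the same minibatches drive both. The proof is in Appendix A.7.

**Caveats.** Our results are limits in fixed dimension and come with no rates. The experiments of Jiang et al. use $\beta=0.9$, ReLU activations, epochs and a decaying learning rate, so our theorems do not literally cover them. We need a random initial velocity, although its spread may be arbitrarily small. We do not show that changing only the stream attains the full disagreement, which would require the initialization to be forgotten. We also leave open whether a generic network is globally non-resonant, which would remove the learning-rate perturbation from Theorem 4.2.

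## 6 Conclusion

In the high-momentum limit, and barring divergence, resonance is the only way for a shared data stream to correlate two runs of SGD. Without resonance, an arbitrarily small random perturbation of the initial state produces the same ensemble as that perturbation together with fresh data. This offers one reason for different sources of stochasticity to give similar disagreement. It also reduces the GDE for these sources to a question about a single ensemble. Why that ensemble should be calibrated remains open.

## A Appendix: Proofs

Fix $R$ and let $\Omega=\{H\le R\}$, a compact set invariant under $\Phi$. Error terms are uniform on a large compact neighborhood of $\Omega$, over all values of the noise, and over the support of $a$.

### A.1 One step is a kick followed by the exact flow

We redefine the velocity so that consecutive iterates are joined by exact trajectories, as in discrete mechanics (Marsden and West, 2001). This puts all discretization error in the velocity, where modes have a derivative.

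Let $\tau=as$, let $Q_t$ be the position component of $\Phi_t$, and put $S_\tau(\theta,w)=(Q_\tau(\theta,w)-\theta)/\tau$. From $Q_\tau=\theta+\tau w-\int_0^\tau(\tau-t)\nabla L(Q_t)\,dt$ we get

$$S_{\pm\tau}(\theta,w)=w\mp\tfrac\tau2\nabla L(\theta)-\tfrac{\tau^2}6\nabla^2L(\theta)w+o(s^2),\qquad D_wS_{\pm\tau}=I+O(s^2).$$

These maps are invertible in $w$ for small $s$. Define $y_k=(\theta_k,w_k)$ and $w_k^+$ by

$$S_{-\tau}(\theta_k,w_k)=v_k,\qquad S_\tau(\theta_k,w_k^+)=v_{k+1}.$$

The point $\Phi_\tau(\theta_k,w_k^+)$ has position $\theta_{k+1}$, and $S_{-\tau}$ takes the value $v_{k+1}$ there. Hence $y_{k+1}=\Phi_\tau(\theta_k,w_k^+)$.

At fixed $\theta$, define the deterministic velocity maps

$$N_1=\beta S_{-\tau}-\tfrac\tau2\nabla L,\qquad N_2=\big(S_\tau+\tfrac\tau2\nabla L\big)^{-1}.$$

The velocity update is exactly $w^+=N_2(N_1(w)-\tau\zeta(\theta))$. Moreover,

$$N_1(w)=\beta w-\tfrac{\tau^2}6\nabla^2L\,w+o(s^2),\qquad N_2(w)=w+\tfrac{\tau^2}6\nabla^2L\,w+o(s^2),\tag{4}$$

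and both maps have derivative $I+O(s^2)$ in $w$. In particular,

$$w^+=\beta w-\tau\zeta(\theta)+o(s^2),\qquad H(y_{k+1})-H(y_k)=\tfrac12\big(|w_k^+|^2-|w_k|^2\big).\tag{5}$$

We *kill* a run when $y_k$ leaves $\Omega$. Two consequences of (5) will be used.

First, suppose $\mathbb E|\zeta|^2\le C(1+L-\min L)$. For small $s$, the process $e^{-C's^2k}(1+H(y_k)-\min L)$ is a supermartingale until the run is killed, with $C'$ independent of $R$. Truncating $\rho$ and applying the maximal inequality gives $\mathtt{Div}(T)=0$.

Second, the energy increments are always martingale differences of size $O(s)$ plus terms of size $O(s^2)$. If $z_0\in\{H\le R-1\}$, Azuma's inequality gives a bound $e^{-c'/t}$ for small $t$, and hence for all $t>0$

$$\limsup_{s\to0}\ \mathbb P(\text{killed within }\lceil t/s^2\rceil\text{ steps})\le Ct^2.\tag{6}$$

The map from $y$ to $z$ tends to the identity and its Jacobian tends to one. Composing a fixed $L^2$ function with it, or with its inverse, therefore changes that function by $o(1)$ in $L^2(\Omega)$. We use this to pass between $y$ and $z$ in initial densities and observables.

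### A.2 The limiting equation for two runs

Fix multipliers $a,a'$. The two runs have noises $\zeta,\zeta'$, which are either equal as functions (*shared*) or *independent*. Let $q_0=\rho\otimes\bar\rho$, where $\rho\in L^2$ is supported in $\{H\le R-1\}$. By linearity we may allow complex $\rho$. In the $y$ variables the initial pair density is some $q_0^s$, and $q_0^s\to q_0$ in $L^2$.

Write $\mathbf N_j$ for $N_j$ acting on both runs, $\boldsymbol\Phi_t=\Phi_{at}\times\Phi_{a't}$, and $\#$ for the pushforward of a density. One step of the killed pair acts on densities by

$$\mathsf Pq=\mathbb 1_{\Omega^2}\,(\boldsymbol\Phi_s)_\#(\mathbf N_2)_\#\,\mathsf M\,(\mathbf N_1)_\#q,$$

where $\mathsf M$ averages the velocity translations. Take the unitary Fourier transform in $(w,w')$, with dual variables $(\nu,\nu')$. Then $\mathsf M$ is multiplication by

$$m=\mathbb E\,e^{isZ},\qquad Z=a\,\zeta(\theta)\cdot\nu+a'\zeta'(\theta')\cdot\nu'.$$

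Put $\sigma^2=\mathbb EZ^2$, and define

$$\mathcal E(f,g)=\int\sigma^2\hat f\,\overline{\hat g},\qquad W=w\cdot\nabla_w+w'\cdot\nabla_{w'}.$$

Call two modes $u,u'$ supported in $\Omega$ a *matched pair* if their frequencies satisfy $a\lambda=a'\lambda'$. Let $\mathcal T$ be the span of the products $u\otimes\overline{u'}$ over matched pairs. Its elements are $\boldsymbol\Phi$-invariant.

Finally, for $\alpha>0$ and $\gamma=\alpha s^2$, define the time average $q^s=\sum_{k\ge0}\gamma(1-\gamma)^k\mathsf P^kq_0^s$.

**Lemma A.1.** *For either coupling and all sufficiently large $\alpha$, the family $q^s$ is bounded in $L^2$. Every weak limit point $q$ as $s\to0$ is supported in $\Omega^2$, is $\boldsymbol\Phi$-invariant, and has $(a\nabla_w+a'\nabla_{w'})q\in L^2$. With $C$ independent of $\alpha$, it satisfies $\|q\|\le2\|q_0\|$ and*

$$\mathcal E(q,q)\le\alpha(\|q_0\|^2-\|q\|^2)+C\|q_0\|^2,\tag{7}$$

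$$\alpha\langle q-q_0,\psi\rangle+\tfrac12\mathcal E(q,\psi)+\kappa\langle q,W\psi\rangle=0\qquad\text{for all }\psi\in\mathcal T.\tag{8}$$

*Proof.* **Energy.** The Jacobian bounds give $\|\mathsf P\|\le1+C_0s^2$. For $\alpha\ge2C_0$, summing the series gives $\|q^s\|\le2\|q_0^s\|$. We also have $q^s=\gamma q_0^s+(1-\gamma)\mathsf Pq^s$, or equivalently

$$\gamma(q^s-q_0^s)=(1-\gamma)(\mathsf Pq^s-q^s).\tag{9}$$

Let $\tilde q^s=(\mathbf N_1)_\#q^s$ and $d_s=s^{-1}\sqrt{1-|m|^2}$. Plancherel's identity gives

$$\|\mathsf Pq^s\|^2\le(1+Cs^2)\|q^s\|^2-s^2\|d_s\widehat{\tilde q^s}\|^2 .$$

By convexity, $\|q^s\|^2\le\gamma\|q_0^s\|^2+(1-\gamma)\|\mathsf Pq^s\|^2$. Combining the two inequalities,

$$(1-\gamma)\|d_s\widehat{\tilde q^s}\|^2\le\alpha(\|q_0^s\|^2-\|q^s\|^2)+C\|q^s\|^2 .$$

Pass to a subsequence with $q^s\rightharpoonup q$. Testing against continuous functions of compact support shows that $\tilde q^s$ and $\mathsf M\tilde q^s$ also converge weakly to $q$. Since $d_s\to\sigma$ locally uniformly,

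$$d_s\widehat{\tilde q^s}\rightharpoonup\sigma\hat q\quad\text{in }L^2.\tag{10}$$

Weak lower semicontinuity proves (7). For both couplings $\sigma^2\ge\frac{\delta^2}6|a\nu+a'\nu'|^2$, which gives the stated derivative.

**Invariance.** For a nonnegative initial density, integrating (9) shows that one step kills mass $O(s^2)$ from $q^s$. By linearity, the killed part has $L^1$ norm $O(s^2)$ in general.

Let $\mathbf A$ be the vector field of $\boldsymbol\Phi$. The kicks have mean zero, so for $f\in C_c^\infty$,

$$\langle\mathsf Pq^s-q^s,f\rangle=s\langle q^s,\mathbf Af\rangle+o(s).$$

The left side is $O(s^2)$ by (9), so $\langle q,\mathbf Af\rangle=0$. This extends to $f\in C_c^1$, a class that the $C^1$ flow preserves. Thus $\langle q,f\circ\boldsymbol\Phi_t\rangle$ is constant in $t$.

**The equation.** A function $\psi\in\mathcal T$ is invariant and supported in $\Omega^2$. Hence

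$$\langle\mathsf Pq^s-q^s,\psi\rangle=\langle q^s,\psi\circ\mathbf N_1-\psi\rangle+\langle(\mathsf M-1)\tilde q^s,\psi\rangle+\langle\mathsf M\tilde q^s,\psi\circ\mathbf N_2-\psi\rangle .$$

Integrating along $I+t(\mathbf N_j-I)$ gives $\|\psi\circ\mathbf N_j-\psi\|\le Cs^2\|\nabla_{w,w'}\psi\|$. By smooth approximation, $s^{-2}(\psi\circ\mathbf N_j-\psi)$ converges in $L^2$ to the directional derivative prescribed by (4). The Hessian terms cancel. After division by $s^2$, the first and third terms therefore sum to $-\kappa\langle q,W\psi\rangle$ in the limit.

For the middle term we claim that

$$s^{-2}|m-1|\le C(1+d_s)(1+|\nu|)(1+|\nu'|).\tag{11}$$

Put $r=|\nu|+|\nu'|$. Since $\mathbb EZ=0$, we have $|m-1|\le C\min(1,s^2r^2)$. If $a|\nu|$ and $a'|\nu'|$ are within a factor of two, then $r^2\le C|\nu||\nu'|$ and (11) follows. Otherwise $|a\nu+a'\nu'|\ge r/C$. The characteristic function of the uniform noise is a factor of $m$, so for either coupling $1-|m|^2\ge\min(1,s^2r^2)/C$. Thus $|m-1|\le Cs^2rd_s$, and (11) follows again.

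Since $\psi$ is a finite sum of products of modes, $(1+|\nu|)(1+|\nu'|)\hat\psi\in L^2$. By (11) and dominated convergence,

$$\frac{\bar m-1}{s^2(1+d_s)}\,\hat\psi\ \longrightarrow\ -\frac{\sigma^2}{2(1+\sigma)}\,\hat\psi\quad\text{in }L^2 .$$

Pair this with $(1+d_s)\widehat{\tilde q^s}$ and use (10). The middle term divided by $s^2$ tends to $-\frac12\mathcal E(q,\psi)$, and (9) gives (8). ∎

### A.3 The limit is built from modes

**Lemma A.2.** *Let $q\in L^2$ be supported in $\Omega^2$ and $\boldsymbol\Phi$-invariant, with $(a\nabla_w+a'\nabla_{w'})q\in L^2$. Then $q$ has a singular value decomposition $q=\sum_lr_l\,e_l\otimes\overline{f_l}$, with $r_l>0$, in which every $(e_l,f_l)$ is a matched pair.*

*Proof.* Let $\mathsf Q$ be the Hilbert–Schmidt operator with kernel $q$, and let $\mathsf U_tf=f\circ\Phi_t$. Invariance says that $\mathsf U_{at}\mathsf Q=\mathsf Q\mathsf U_{a't}$, so $\mathsf Q\mathsf Q^*$ commutes with $\mathsf U$. Its eigenspaces with positive eigenvalue are finite-dimensional. They therefore have orthonormal bases of eigenfunctions $e_l$ of $\mathsf U$, with frequencies $\lambda_l$. The right singular vector $f_l=\mathsf Q^*e_l/r_l$ has frequency $a\lambda_l/a'$. Both are supported in $\Omega$.

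It remains to find their velocity derivatives. Let $\mathsf X_t$ translate one velocity coordinate by $t$. The derivative assumption gives $\|\mathsf X_{at}\mathsf Q\mathsf X_{-a't}-\mathsf Q\|\le C|t|$, and hence

$$\|\mathsf X_t\mathsf Q\mathsf Q^*\mathsf X_{-t}-\mathsf Q\mathsf Q^*\|\le C|t|.$$

Let $\Pi$ project onto an eigenspace of $\mathsf Q\mathsf Q^*$ with positive eigenvalue. Write $\Pi$ as a contour integral of the resolvent. The resolvent identity then gives $\|\mathsf X_t\Pi\mathsf X_{-t}-\Pi\|\le C_\Pi|t|$. For $f\in C_c^\infty$,

$$\|\mathsf X_t\Pi f-\Pi f\|\le C_\Pi|t|\,\|f\|+\|\mathsf X_tf-f\|=O(|t|),$$

so $\Pi f$ has that velocity derivative in $L^2$. The space $\Pi C_c^\infty$ is dense in the finite-dimensional range of $\Pi$, and so equals it. Thus each $e_l$ is a mode. The same argument applies to $\mathsf Q^*\mathsf Q$ and $f_l$. ∎

Let $\mathcal W$ be the closure of $\mathcal T$ in the norm $\|\psi\|+\|\nabla_{w,w'}\psi\|$. Consider the following condition.

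> **(N)** $\langle B_Gu,\tilde u\rangle=0$ for all $G\in\mathcal G$ whenever each of $u,\tilde u$ belongs to some matched pair.

**Lemma A.3.** *Under (N), every $q$ as in Lemma A.2 lies in $\mathcal W$, and the shared and independent forms $\mathcal E$ coincide on $\mathcal W$.*

*Proof.* Let $\partial$ be a velocity derivative, and let $\mathsf Q_1$ have kernel $(a\partial+a'\partial')q$. Differentiating $\mathsf X_{at}\mathsf Qf_l=(\mathsf X_{at}\mathsf Q\mathsf X_{-a't})\mathsf X_{a't}f_l$ at $t=0$ gives

$$a\,r_l\,\partial e_l=\mathsf Q_1f_l+a'\mathsf Q\,\partial f_l .$$

Now $\partial=B_G$ for a linear function $G\in\mathcal G$. By (N), $\mathsf Q\,\partial f_l=\sum_jr_j\langle\partial f_l,f_j\rangle e_j=0$. Therefore

$$a^2\sum_lr_l^2\|\partial e_l\|^2\le\|\mathsf Q_1\|_{\mathrm{HS}}^2<\infty .$$

Symmetrically, $\sum_lr_l^2\|\partial f_l\|^2<\infty$. By orthonormality, the singular value series converges in the norm of $\mathcal W$.

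For the second claim, let $B=\zeta\cdot\nabla_w$, which is $B_G$ for a random $G\in\mathcal G$. Expanding $\mathbb EZ^2$ gives

$$(\mathcal E^{\rm sh}-\mathcal E^{\rm ind})(u\otimes\overline{u'},\,\tilde u\otimes\overline{\tilde u'})=aa'\,\mathbb E\Big[\langle Bu,\tilde u\rangle\overline{\langle u',B\tilde u'\rangle}+\langle u,B\tilde u\rangle\overline{\langle Bu',\tilde u'\rangle}\Big].\tag{12}$$

This vanishes under (N). Both forms are continuous on $\mathcal W$. ∎

### A.4 Condition (N) implies the bound (2)

Suppose (N) holds for every $R$ and almost every pair $(a,a')$ of independent multipliers. Both $\Delta_s$ and $\mathtt{Div}$ are Lipschitz in $\rho$ for total variation, uniformly in $s$. We may thus assume that $\rho$ is bounded with compact support, and take $R$ large.

Fix such a pair $(a,a')$. Let $q^{\rm sh}$ and $q^{\rm ind}$ be weak limits along a common subsequence, and let $r=q^{\rm sh}-q^{\rm ind}$. By Lemma A.3, both limits lie in $\mathcal W$ and satisfy the same equation (8), which extends to all $\psi\in\mathcal W$. Take $\psi=r$ and subtract. Integration by parts gives $\operatorname{Re}\langle r,Wr\rangle=-p\|r\|^2$, so

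$$(\alpha-\kappa p)\|r\|^2+\tfrac12\mathcal E(r,r)=0 .$$

Hence $r=0$ for all large $\alpha$.

Let $D_s(t)$ be the shared minus the independent expectation of

$$\phi(z_k)\,\phi(z_k')\,\mathbb 1[\text{both runs alive}],\qquad k=\lfloor t/s^2\rfloor .$$

Then $|D_s|\le1$. The geometric weights, viewed as densities in $t$, converge to $\alpha e^{-\alpha t}$ in $L^1$. We have therefore shown that $\int_0^\infty e^{-\alpha t}D_s(t)\,dt\to0$ for all large $\alpha$. These exponentials span a dense subspace of $L^1(0,\infty)$, by uniqueness of the Laplace transform. It follows that $\int_0^TD_s(t)\,dt\to0$, and by dominated convergence this remains true after averaging over $(a,a')$.

Removing the indicator gives

$$\operatorname{Var}\big(\mathbb E[\phi(z_k)\mid\xi]\big)\le\mathbb E_{a,a'}D_s(ks^2)+2\,\mathbb P(\text{a given run is killed by step }k).$$

Average over $k<N$, let $s\to0$, and then let $R\to\infty$. This proves (2).

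A non-resonant loss satisfies (N), so the "if" direction of Theorem 4.1 follows. ∎

### A.5 Non-resonance is necessary

Let $a=a'=1$, and suppose $\langle B_Gu,\tilde u\rangle\ne0$ for two modes. The truncation $u/\max(1,|u|/J)$ is a mode, and it converges to $u$ together with its velocity gradient as $J\to\infty$. We may thus take $u$ and $\tilde u$ bounded.

A linear functional that vanishes almost surely on the random element of $\mathcal G$ generating $\zeta$ vanishes on all of $\mathcal G$, because $\delta>0$ and $\pi$ has full support. So

$$c_0:=\mathbb E|\langle Bu,\tilde u\rangle|^2>0.$$

Choose $R$ with both supports in $\{H\le R-1\}$. Apply Lemma A.1 with $q_0=u\otimes\bar u$, along one subsequence that works for both couplings and all large integers $\alpha$. Since $q_0\in\mathcal T$, we can use it as a test function in (8). Substituting the result in (7) yields

$$\mathcal E(q,q)+\alpha\|q-q_0\|^2\le\operatorname{Re}\mathcal E(q,q_0)+C .$$

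As $\alpha\to\infty$, it follows that $\mathcal E(q,q)$ stays bounded and $q\to q_0$ in $L^2$. Hence $\mathcal E(q,\psi)\to\mathcal E(q_0,\psi)$ for $\psi=\tilde u\otimes\overline{\tilde u}$. By (8), (12) and the skew-symmetry of $B$,

$$\alpha\,\langle q^{\rm sh}-q^{\rm ind},\psi\rangle\to c_0 .\tag{13}$$

On the other hand, the inner product in (13) is the subsequential limit of $\int_0^\infty\alpha e^{-\alpha t}V_s(t)\,dt$, where

$$V_s(t)=\operatorname{Var}_\xi\int u(z_0)\,\overline{\tilde u(y_k)}\,\mathbb 1[\text{alive}]\,dz_0,\qquad k=\lfloor t/s^2\rfloor .$$

The functions $V_s$ are uniformly bounded.

Suppose (2) always held. Write $u$ as a linear combination of at most four bounded densities, and $\overline{\tilde u}$ as a combination of four $[0,1]$-valued functions. For these densities, (6) gives $\mathtt{Div}(t)\le Ct^2$. It also shows that dropping the indicator changes the integral by a variable with second moment at most $Ct^2+o(1)$. Replacing $y_k$ by $z_k$ changes it by $o(1)$. So (2) implies

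$$\limsup_{s\to0}\int_0^tV_s\le Ct^3\quad\text{for every }t>0.$$

Integration by parts and Fatou's lemma now bound $\langle q^{\rm sh}-q^{\rm ind},\psi\rangle$ by $C\int_0^\infty\alpha^2e^{-\alpha t}t^3\,dt=6C\alpha^{-2}$. This contradicts (13) and completes the proof of Theorem 4.1. ∎

### A.6 Proof of Theorem 4.2

Modes with different frequencies are orthogonal, so only countably many frequencies occur. Almost surely, $a/a'$ is not a ratio of two nonzero frequencies, and then every matched pair has frequency zero. By Appendix A.4, it suffices to show that for almost every $(\pi,c)$,

$$\langle B_Gu,\tilde u\rangle=0\quad\text{for all }G\in\mathcal G\text{ and all modes }u,\tilde u\text{ of frequency zero}.\tag{14}$$

It is enough to treat each $G$ in the spanning set $\{\ell_i-\ell_n\}\cup\{\theta_j\}$. Each such $G$ corresponds to a direction in $(\pi,c)$ along which the objective is $L_t=L_0+tG$. We show that (14) fails for this $G$ at only countably many points of each such line.

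Let $A_t=v\cdot\nabla_\theta-\nabla L_t\cdot\nabla_v$. For each bad $t$, choose zero-frequency modes $u_t,\tilde u_t$ of $L_t$ with $\langle B_Gu_t,\tilde u_t\rangle\ne0$. For bad $t'\ne t$, we have in the sense of distributions

$$A_t\tilde u_{t'}=(t'-t)B_G\tilde u_{t'}\in L^2 .$$

Let $\Phi$ be the flow of $L_t$. Whenever $f$ and $A_tf$ lie in $L^2$, testing against $C_c^1$ functions gives

$$f\circ\Phi_1-f=\int_0^1(A_tf)\circ\Phi_\tau\,d\tau .$$

Pairing with the invariant function $u_t$ yields $\langle A_tf,u_t\rangle=0$. Taking $f=\tilde u_{t'}$, we obtain

$$\langle B_Gu_t,\tilde u_{t'}\rangle=0\qquad\text{for all bad }t'\ne t.$$

Thus each $\tilde u_t$ lies at positive distance from the set of all the others. Since $L^2$ is separable, there are only countably many bad $t$.

The set of bad $(\pi,c)$ is the projection of a Borel set of tuples $(\pi,c,u,\tilde u)$ in a Polish space, so it is Lebesgue measurable. By Fubini's theorem it is null. ∎

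### A.7 Proof of Theorem 5.1

Put $s=\sqrt\eta$, so that $1-\beta=s^2/\varepsilon^2$. The assumptions on $\chi$ give

$$\varepsilon\to0,\qquad s/\varepsilon^4\to0,\qquad s\varepsilon^m=o(1-\beta)\ \text{ for large }m.$$

Since $(1-\beta)s=o(s^2)$, the derivation of (5) still applies. As before, we may assume that the initial density is bounded with compact support.

**Compactness.** Kill a run when it leaves a small fixed neighborhood of $z^*$ on which $H-H(z^*)$ is comparable to $|z-z^*|^2$. By (5), the rescaled energy $(H-H(z^*))/\varepsilon^2$ grows in conditional expectation by at most $C(1-\beta)$ per step. Over $O(1/(1-\beta))$ steps, the rescaled state is therefore tight and killing has vanishing probability.

Let $x$ denote the coordinates (3) of $y$, centered at $z^*$ and divided by $\varepsilon$. On bounded sets they differ from $(z-z^*)/\varepsilon$ by a map that tends to the identity, with Jacobian tending to one.

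Each step is injective with Jacobian $1+O(1-\beta)$. Form the geometric average $q^s$ of the pair densities in the $x$ coordinates, with $\gamma=\alpha(1-\beta)$. For large $\alpha$ these averages are uniformly bounded and tight. Along a subsequence they converge, against all bounded measurable functions, to a probability density $q$.

**One step.** Write $x$ in actions $I$ and angles $\vartheta$. By (3), on bounded sets the flow for time $s$ agrees up to $o(1-\beta)$ with the rotation

$$\mathsf R:\ \vartheta\mapsto\vartheta+s\,\omega_\varepsilon(I),\qquad \omega_\varepsilon(I)=\omega+\varepsilon^2MI+O(\varepsilon^4).$$

The rescaled kick has size $s/\varepsilon=\sqrt{1-\beta}$ and mean zero. A second-order Taylor expansion, inserted in (9), gives for $f\in C_c^\infty$

$$\frac{\langle q^s,f\circ\mathsf R-f\rangle}{1-\beta}+\langle q^s,\mathcal Lf\rangle=\alpha\langle q^s-q_0,f\rangle+o(1),\tag{15}$$

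where $\mathsf R$ acts on both runs and

$$\mathcal L=-W+\tfrac12\mathbb E\big(\zeta(\theta^*)\cdot\nabla_w+\zeta'(\theta^*)\cdot\nabla_{w'}\big)^2 .$$

**All phases are uniform.** Take $f=g(I,I')e^{i(l\cdot\vartheta+l'\cdot\vartheta')}$, with $l,l'\in\mathbb Z^p$ and $g\in C_c^\infty((0,\infty)^{2p})$. By (15), $\langle q^s,f\circ\mathsf R-f\rangle=O(s^2/\varepsilon^2)$.

If $l+l'\ne0$, divide by $s$ to get $\big((l+l')\cdot\omega\big)\langle q,f\rangle=0$. Rational independence gives $\langle q,f\rangle=0$.

If $l'=-l\ne0$, divide by $s\varepsilon^2$ and use $s/\varepsilon^4\to0$. This gives

$$\langle q,\ f\;l^\top M(I-I')\rangle=0 .$$

Since $M$ is invertible, $l^\top M(I-I')\ne0$ almost everywhere. As $g$ is arbitrary, every nonconstant angular Fourier coefficient of $q$ vanishes. So $q$ is invariant under all rotations of the $2p$ angles.

**Uniqueness.** Let $\bar{\mathcal L}$ and $\bar q_0$ be the averages of $\mathcal L$ and $q_0$ over these rotations. The cross term of $\mathcal L$ changes sign under the rotation $x'\mapsto-x'$, so it averages to zero. Thus $\bar{\mathcal L}$ is an Ornstein–Uhlenbeck generator, possibly degenerate, that is the same for both couplings.

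For rotation-invariant $f$, the first term of (15) is zero, and in the limit

$$\langle q,(\alpha-\bar{\mathcal L})f\rangle=\alpha\langle\bar q_0,f\rangle .$$

Both sides are unchanged when a general $f$ is replaced by its rotation average, so the identity holds for all $f\in C_c^\infty$.

For a diffusion with constant diffusion matrix and linear drift, $C_c^\infty$ is a core for the generator on $C_0$ (Ethier and Kurtz, 1986, Theorem 8.2.5). Hence $(\alpha-\bar{\mathcal L})C_c^\infty$ is dense in $C_0$, and the identity determines $q$. The two couplings have the same limit for all large $\alpha$. The Laplace transform argument of Appendix A.4, with $1-\beta$ in place of $s^2$, completes the proof. ∎
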